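# The Price of Not Knowing the Realization in Adaptive Seed Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for a policy that activates $\eta$ of the $n$ nodes of a network with few seeds, observing each cascade before choosing the next seed. The ASTI algorithm of Tang et al. is within a polylogarithmic factor of the best policy. We determine how far this guarantee extends to the *hindsight optimum*, the smallest seed set that works in the realization that actually occurs.

Suppose that the hindsight optimum has expected size at most $k$, where $2\le k\le\eta\le n/2$. Under the independent cascade model, the worst-case expected cost of the best policy is $\min\{\sqrt{k\eta},\,k^{2/3}n^{1/3}\}$ up to a factor of $O(\log^{5/3}n)$. If $\eta/k\le(n/k)^{2/3-\delta}$ for a fixed $\delta>0$, it is $\Theta(\min\{\eta,\sqrt{k\eta\ln(en/k)}\})$. The lower bounds hold for computationally unbounded policies, and ASTI attains the upper bounds on every directed network. The ratio to the hindsight optimum becomes polylogarithmic if that optimum is computed with all edge odds reduced by a constant factor. Under the linear threshold model with live-edge realizations, the worst-case cost is $\sqrt{k\eta}$ up to a factor of $O(\sqrt{\log n})$, so the two models differ polynomially at large thresholds.

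## 1 Introduction

An advertiser who must reach $\eta$ users can hand out free samples one at a time and watch how far each one spreads. Tang et al. [17] give an efficient policy for this task, called ASTI. In each round, it uses multi-root reverse reachable (mRR) sets to find a node whose expected spread, truncated at the remaining shortfall, is approximately largest. Its expected number of seeds is within $O((1+\ln\eta)^2)$ of that of the best policy.

This guarantee compares two decision makers who face the same uncertainty. It does not measure what the uncertainty costs. A campaign takes place in one realization, and that realization has a smallest feasible seed set. Feedback reveals more of the realization in every round, so one might hope that a good policy stays close to this hindsight optimum too.

We show that no policy does in the worst case, and we find the size of the loss. When the hindsight optimum is a constant, the loss under the independent cascade (IC) model grows like $\sqrt\eta$ until $\eta\approx n^{2/3}$, and then stops growing, up to logarithmic factors. The main difficulty is to prove that it stops. Reachability in a directed network is not symmetric, so a huge cascade may be available from very few nodes. We show that if such a cascade is likely to exist, then some node has a large expected truncated spread. The proof uses multi-root sampling as a statistical test.

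Our contributions are as follows.

- **Lower bounds for all policies.** For $2\le k\le\eta\le n/2$, we construct IC networks whose expected hindsight optimum is at most $k$, on which every policy needs $\Omega(\min\{\sqrt{k\eta},k^{2/3}n^{1/3}\})$ seeds in expectation (Theorem 3.2).
- **A matching guarantee for ASTI.** ASTI meets this bound up to logarithmic factors on every IC network. When $\eta/k\le(n/k)^{2/3-\delta}$ for a fixed $\delta>0$, our refined upper and lower bounds agree up to a constant (Theorem 3.7 and Corollary 3.8).
- **Fragility of the hard instances.** Against the hindsight optimum of an IC network whose odds are multiplied by $1-\gamma$, the ratio of ASTI is $O(\gamma^{-1}\ln n\,(1+\ln\eta))$. The factor $\gamma^{-1}\ln n$ is necessary for $n^{-1/3+\delta}\le\gamma\le1/4$ (Theorem 4.1).
- **A separation of the two standard models.** At $\eta=\lfloor n/2\rfloor$, the worst-case ratio to the hindsight optimum is $n^{1/3+o(1)}$ under IC and $n^{1/2+o(1)}$ under the live-edge linear threshold (LT) model (Theorem 4.3).

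## 2 Preliminaries

This section defines the benchmark and reviews the existing guarantees. Table 1 lists our notation. Throughout, $n\ge2$, thresholds are integers, and $c,C$ denote positive absolute constants.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $I(S)$ | number of nodes reachable from $S$ in the realization |
| $\Delta(G,r)$ | $\max_v\mathbb E[\min\{I(v),r\}]$, the best truncated spread |
| $H(G,\eta)$, $\kappa(G,\eta)$ | the hindsight optimum and its expectation |
| $\mathrm{OPT}(G,\eta)$ | expected cost of the best policy |
| $G_i,\eta_i$ | residual network and shortfall before round $i$ |
| $G^\gamma$ | $G$ with all edge odds multiplied by $1-\gamma$ |
| $\ell(k)$ | $k\ln(en/k)$ |

The function $\ell$ is increasing and concave on $[1,n]$, and $k\le\ell(k)\le n$ there. For an integer $k\le n$, at most $e^{\ell(k)}$ node sets have size at most $k$.

### 2.1 Networks and Realizations

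A network is a directed graph with a number $p_e\in(0,1]$ on each edge. We use the live-edge descriptions of Kempe et al. [14]. Under IC, each edge $e$ is live independently with probability $p_e$. Under LT, the numbers on the edges entering a node sum to at most one. Each node independently makes at most one of these edges live, choosing $e$ with probability $p_e$. The live edges form the *realization*. The model is IC unless stated otherwise.

For $\gamma\in[0,1)$, the *damped* IC network $G^\gamma$ has edge probabilities
$$p_e^\gamma=\frac{(1-\gamma)p_e}{1-\gamma p_e}.$$
This multiplies the odds $p_e/(1-p_e)$ by $1-\gamma$. We write $\Pr^\gamma$ and $\mathbb E^\gamma$ for probabilities and expectations in $G^\gamma$.

### 2.2 Policies and the Hindsight Optimum

In each round, a policy seeds an inactive node and observes all nodes that become active. It stops when at least $\eta$ nodes are active. Its cost $T$ is the number of rounds. Let $\mathcal F_i$ be the history before round $i$, including the policy's earlier coins.

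Given $\mathcal F_i$, the inactive nodes form a network $G_i$ of the same model. Under IC, its edge probabilities are unchanged. Under LT, each inactive node is conditioned on not choosing an edge from an active node.

Let $\eta_i$ be the shortfall, and let $g_i$ be the number of nodes activated in round $i$, truncated at $\eta_i$. A policy is *$\alpha$-greedy* if, in every round that it plays,
$$\mathbb E[g_i\mid\mathcal F_i]\ge\alpha\,\Delta(G_i,\eta_i).$$
Let $\alpha=(1-1/e)(1-\varepsilon)$. Tang et al. [17, Section 3.5] show that the expected truncated spread $Y$ of the node chosen by ASTI satisfies $\mathbb E[1/Y]\le1/(\alpha\Delta(G_i,\eta_i))$. By Jensen's inequality, ASTI is $\alpha$-greedy. We treat $\varepsilon$ as fixed.

**Definition 2.1 (Hindsight Optimum).** Let $H(G,\eta)=\min\{|S|:I(S)\ge\eta\}$, which is a function of the realization, and let $\kappa(G,\eta)=\mathbb E[H(G,\eta)]$. Define
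$$W(n,\eta,k)=\sup\{\mathrm{OPT}(G,\eta):\ G\text{ is an IC network on }n\text{ nodes},\ \kappa(G,\eta)\le k\}.$$
Define $W_{\rm LT}$ in the same way for LT networks.

### 2.3 Existing Guarantees

The analysis of ASTI rests on the bound of Golovin and Krause [12] for adaptive submodular cover. Cui and Nagarajan [7] later improved the squared logarithm in that bound to a single logarithm. Both results compare with $\mathrm{OPT}$.

Every policy has $T\ge H$, so $\kappa\le\mathrm{OPT}$. Adaptive submodularity gives no bound in the other direction, because the hindsight seeds depend on edges that no policy has yet observed. A remark commented out of the arXiv source of [17] notes, on two nodes, that the best policy can miss the realized optimum. We know of no earlier bound on $\mathrm{OPT}/\kappa$ for general networks beyond the trivial bound $\eta$.

## 3 Our Bounds

All proofs are in Appendix B.

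### 3.1 The Hard Networks

We begin with a slightly subcritical clique. Each node has a small expected spread, yet a typical realization contains several much larger cascades.

For an integer $d\ge3$ and $\gamma\in(0,1/4]$, the *core* $Q(d,\gamma)$ is the complete directed graph on $d+\lfloor\gamma d/2\rfloor$ nodes with edge probability $(1-\gamma)/(d-\gamma)$. This is the $\gamma$-damping of the probability $1/d$.

**Lemma 3.1.** *Every node of $Q=Q(d,\gamma)$ has expected spread at most $2/\gamma$. Moreover, there is an absolute constant $A\ge1024$ such that, if the integers $2\le k\le X$ satisfy*
$$\gamma d\ge AX\exp(A\gamma^2X/k),\tag{1}$$
*then $\kappa(Q,X)\le\kappa(Q^\gamma,X)\le k-\frac12$.*

The core handles thresholds up to about $k^{1/3}n^{2/3}$. For larger thresholds, we add a pool of leaves shared by all core nodes, so that any $X$ core nodes are likely to reach most of the pool.

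**Theorem 3.2.** *Let $2\le k\le\eta\le n/2$ be integers, and let $D=n\sqrt k/\eta^{3/2}$. Then*
$$W(n,\eta,k)\ \ge\ \begin{cases}c\,\min\{\eta,\sqrt{k\eta\ln(eD)}\}&\text{if }D\ge1,\\ c\,k^{2/3}n^{1/3}&\text{if }D\le1.\end{cases}$$

The rest of this section shows that no network is substantially harder.

### 3.2 From One Round to the Whole Process

It suffices to show that a network with a small hindsight optimum has a node with a large truncated spread. Unlucky observations can raise the conditional expectation of the hindsight optimum, but the next lemma shows that this costs only a factor of four.

**Lemma 3.3.** *Fix a model and $\gamma\in[0,1/2]$, with $\gamma=0$ under LT. Let $\psi$ be positive, nondecreasing and concave on $[1,n]$, and let $b(1)\ge b(2)\ge\dots>0$. Suppose that every network $G'$ with $n'\le n$ nodes and every threshold $r\le n'$ satisfy*
$$\mathbb E\Big[\frac1{\psi(H(G'^{\gamma},r))}\Big]\le b(r)\,\Delta(G',r).\tag{2}$$
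*Then every $\alpha$-greedy policy on an $n$-node network $G$ has*
$$\mathbb E[T]\le\frac4\alpha\,\psi\big(\kappa(G^\gamma,\eta)\big)\sum_{r=1}^{\eta}b(r).$$

### 3.3 Large Cascades and Multi-Root Sampling

We establish (2) by playing two facts against each other. First, if all truncated spreads are small, then slight damping makes large cascades exponentially unlikely. This adapts an inequality of Vanneuville [18] to directed networks, unequal probabilities and seed sets.

**Lemma 3.4.** *Let $h\ge1/r$ and $h\Delta(G,r)\le\gamma\le1/2$. Then $\mathbb E^\gamma[e^{hI(S)}]\le2^{|S|}$ for every node set $S$.*

Second, a procedure that finds few live edges cannot detect slight damping.

**Lemma 3.5.** *Consider a randomized procedure that adaptively queries distinct edges and receives $N$ answers "live". Let $\mathcal E$ be an event determined by its coins and answers. For $\gamma\le1/2$ and $\nu\ge0$,*
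$$\Pr[\mathcal E,\ N\le\nu]^2\le e^{2\gamma^2\nu}\,{\Pr}^\gamma[\mathcal E].$$

The two lemmas give the following inequalities.

**Theorem 3.6.** *Let $G$ be an IC network with $n'\le n$ nodes, let $r\le n'$, and write $\Delta=\Delta(G,r)$. For every integer $1\le k\le n$,*
$$\Pr[H(G,r)\le k]\le64\,\ell(k)\,\Delta^2/r,\tag{3}$$
$$\Pr[H(G,r)\le k]\le C\,n\,\ell(k)^2\,(\Delta/r)^3.\tag{4}$$

To see the source of the cube in (4), take $k=1$ and ignore logarithms. Damping by $\gamma\approx\Delta/r$ removes all cascades of size $r$. Such a cascade can be detected by searching backward from about $n/r$ random roots, which is the number of roots of an mRR-set for threshold $r$. This search finds only about $\gamma n$ live edges. If it distinguishes $G$ from $G^\gamma$, then Lemma 3.5 forces $\gamma^2\cdot\gamma n\gtrsim1$.

### 3.4 The Guarantee of ASTI

Combining Lemma 3.3 with Theorem 3.6 gives our upper bound.

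**Theorem 3.7.** *Let $G$ be an IC network on $n$ nodes, let $1\le\eta\le n$, and write $\kappa=\kappa(G,\eta)$. Every $\alpha$-greedy policy, including ASTI, satisfies*
$$\mathbb E[T]\le\frac1\alpha\min\Big\{128\sqrt{\eta\,\ell(\kappa)},\ \ C\,n^{1/3}\ell(\kappa)^{2/3}(1+\ln\eta)\Big\}.$$

**Corollary 3.8.** *For integers $2\le k\le\eta\le n/2$,*
$$c\ \le\ \frac{W(n,\eta,k)}{\min\{\sqrt{k\eta},\,k^{2/3}n^{1/3}\}}\ \le\ C\ln^{5/3}n.$$
*If also $\eta/k\le(n/k)^{2/3-\delta}$ for some $\delta>0$, then, with constants depending only on $\delta$,*
$$W(n,\eta,k)=\Theta\Big(\min\big\{\eta,\sqrt{k\eta\ln(en/k)}\big\}\Big).$$

## 4 Extensions

### 4.1 A Damped Benchmark

The core is tuned close to criticality. The next result shows that a large gap always requires such sensitivity to the edge probabilities.

**Theorem 4.1.** *For every IC network on $n$ nodes and every $\gamma\in(0,1/2]$, an $\alpha$-greedy policy satisfies*
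$$\mathbb E[T]\le\frac{4\ln(2n)(1+\ln\eta)}{\alpha\gamma}\,\kappa(G^\gamma,\eta).$$
*Conversely, fix $\delta\in(0,1/3)$. For all sufficiently large $n$ and all $\gamma\in[n^{-1/3+\delta},1/4]$, some $n$-node network and threshold satisfy $\mathrm{OPT}(G,\eta)\ge c\,\delta\gamma^{-1}\ln n\cdot\kappa(G^\gamma,\eta)$.*

For $t\in\mathbb R$, let $G(t)$ be $G$ with all odds multiplied by $e^t$.

**Corollary 4.2.** *Fix an IC network $G$, a threshold $\eta$ and $\delta\in(0,1]$. For all $t$ outside a set of Lebesgue measure at most $\delta$, every $\alpha$-greedy policy on $G(t)$ has*
$$\mathbb E[T]\le\frac{C\ln(2n)(1+\ln\eta)^2}{\alpha\delta}\,\kappa(G(t),\eta).$$

### 4.2 The Linear Threshold Model

Under LT, the square-root bound survives, but the cube-root bound fails.

**Theorem 4.3.** *On every LT network with $n$ nodes, an $\alpha$-greedy policy satisfies $\mathbb E[T]\le\frac{128}{\alpha}\sqrt{\eta\,\ell(\kappa(G,\eta))}$. For integers $2\le k\le\eta\le n/2$, we have $W_{\rm LT}(n,\eta,k)\ge c\sqrt{k\eta}$.*

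## 5 Additional Related Work

The adaptivity gap of influence maximization compares adaptive policies with fixed seed sets [5]. For directed IC networks, D'Angelo et al. [8] bound it by $\lceil n^{1/3}\rceil$, and de Azevedo and Hennebelle [9] improve this to $O(\log n/\log\log n)$. Neither side of that comparison sees the realization in advance, so these results do not bound our gap. Sadeh et al. [16] use a critical tree to show that spreads can have large variance.

Our tools come mostly from percolation theory. Random roots are known there as a ghost field [1]. The quadratic relation between expected and largest cluster sizes behind (3) goes back to Aizenman and Newman [2], whose tree-graph method we use for LT. Lemma 3.4 follows Vanneuville [18]. Lemma 3.5 is a second-moment version of the change of measure along an exploration used by Dewan and Muirhead [10]. Stopping reverse searches when some node has been counted often enough is the device of SKIM [6].

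For undirected percolation, the squared size of the largest cluster is at most $\sum_vI(v)$. Together with [2], this gives an $n^{1/3}$-type bound for a single untruncated spread. The inequality is false for directed reachability, and (4) replaces it. Benjamini et al. [3] find the exponents $1/3$ and $1/2$ for the revealment of monotone and general Boolean functions, which parallels our separation of IC from LT.

The large cascades of the core are the familiar near-critical components of random graphs [4, 15], and we analyze them with the exploration walk [13]. The LT construction uses a classical property of random mappings [11]. We prove the estimates that we need.

## 6 Conclusion

For thresholds up to $n/2$, we have determined the worst-case cost of not knowing the realization, up to logarithmic factors, under both IC and LT. Under IC, unlimited computation improves on the worst-case hindsight guarantee of ASTI by at most a polylogarithmic factor. The improvement is at most a constant factor when $\eta/k\le(n/k)^{2/3-\delta}$. We have not determined the logarithmic factors outside that range. Our upper bounds hold up to $\eta=n$, but we do not know the true gap on general directed networks when nearly every node must be activated.

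## References

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*, 1987.

[2] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.

[3] I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[4] B. Bollobás. The evolution of random graphs. *Trans. AMS*, 1984.

[5] W. Chen and B. Peng. On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback. arXiv:1907.01707.

[6] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. *CIKM*, 2014.

[7] Y. Cui and V. Nagarajan. Minimum cost adaptive submodular cover. *SOSA*, 2023.

[8] G. D'Angelo, D. Poddar, and C. Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. arXiv:2006.15374.

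[9] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

[10] V. Dewan and S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Related Fields*, 2023.

[11] P. Flajolet and A. M. Odlyzko. Random mapping statistics. *EUROCRYPT*, 1989.

[12] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. arXiv:1003.3967, 2017 revision.

[13] R. M. Karp. The transitive closure of a random digraph. *Random Structures & Algorithms*, 1990.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[15] T. Łuczak. Component behavior near the critical point of the random graph process. *Random Structures & Algorithms*, 1990.

[16] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301.

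[17] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, and A. Lim. Efficient approximation algorithms for adaptive seed minimization. *SIGMOD*, 2019. arXiv:1907.09668.

[18] H. Vanneuville. Exponential decay of the volume for Bernoulli percolation: A proof via stochastic comparison. arXiv:2304.12110.

## A Standard Inequalities

Besides the Berry–Esseen theorem, we use the following facts.

- **Harris.** Bounded decreasing functions $f,g$ of independent bits satisfy $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$.
- **Doob and Kolmogorov.** A martingale $M_1,\dots,M_t$ satisfies $\mathbb E[\max_iM_i^2]\le4\mathbb E[M_t^2]$ and $\Pr[\max_i|M_i|\ge a]\le\mathbb E[M_t^2]/a^2$.
- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

For real $y$ and $a>0$, we have
$$\max\{y-a,0\}\le y^2/(4a).\tag{5}$$
If $\Pr[Y\le y]\le y/y_0$ for all $y>0$, then $Y$ stochastically dominates a uniform variable on $[0,y_0]$. Hence
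$$\mathbb E[Y^{-\theta}]\le y_0^{-\theta}/(1-\theta)\qquad(0<\theta<1).\tag{6}$$
Finally, suppose that every node has expected spread at most $\chi$ in every residual network. Summing expected gains over the rounds gives $\eta\le\chi\,\mathbb E[T]$ for every policy, so
$$\mathrm{OPT}(G,\eta)\ge\eta/\chi.\tag{7}$$
Under IC, it is enough to check the hypothesis in $G$ itself, since deleting nodes cannot increase a spread.

## B Proofs

**Proof of Lemma 3.1.** Let $g=\lfloor\gamma d/2\rfloor$. Since $d+g-1\le(d-\gamma)(1+\gamma/2)$, the expected out-degree is at most $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. Counting paths bounds the expected spread by $\sum_{i\ge0}(1-\gamma/2)^i=2/\gamma$.

Damping can only increase $\kappa$, so it remains to bound $\kappa(Q^\gamma,X)$. The edge probability $p$ of $Q^\gamma$ is the $\gamma'$-damping of $1/d$, where $\gamma'=1-(1-\gamma)^2\le2\gamma\le1/2$.

*Good blocks.* Call a sequence $\xi_1,\dots,\xi_{2x}$ *good* if $\sum_{i\le t}(\xi_i-1)\ge0$ for all $x\le t\le2x$.

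First let the $\xi_i$ be independent $\mathrm{Bin}(d,1/d)$ variables. They have mean one, variance in $[2/3,1]$, and uniformly bounded third moments. The probability that $\sum_{i\le x}(\xi_i-1)\ge2\sqrt x$ is at least an absolute positive constant. For large $x$, this follows from Berry–Esseen. For bounded $x$, it suffices that all of $\xi_1,\dots,\xi_x$ are at least $3$. By Kolmogorov's inequality, the sum moves by less than $2\sqrt x$ throughout the next $x$ steps with probability at least $3/4$. So the sequence is good with probability at least some absolute $c_1>0$.

By Markov's inequality, the sequence is good and has $\sum_i\xi_i\le4x/c_1$ with probability at least $c_1/2$. Apply Lemma 3.5, which is proved independently below, to the $2xd$ underlying coins with damping $\gamma'$. It shows that independent $\mathrm{Bin}(d,p)$ variables are good with probability at least
$$c_0\exp(-C_0\gamma^2x),\qquad c_0=c_1^2/4,\quad C_0=32/c_1.\tag{8}$$
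Set $A=\max\{4C_0,1024/c_0\}$. Then (1) gives $g\ge\gamma d/4\ge4X$.

*The exploration.* Perform $\lfloor g/2\rfloor$ steps in $Q^\gamma$, starting with no marked nodes. Step $t$ has two parts.

1. If every marked node has been processed, mark a new node and call it a *starter*.
2. Process a marked, unprocessed node: query its edges to $d$ unmarked nodes, and mark the $\xi_t$ nodes reached by live edges.

At all times, the marked, unprocessed nodes are reachable from the latest starter. Part 2 is possible unless more than $g$ nodes are marked. In that case, more than $g/2\ge X$ marked nodes are unprocessed, so $H(Q^\gamma,X)=1$. We then stop and draw the remaining $\xi_t$ from fresh coins. Thus the $\xi_t$ are independent $\mathrm{Bin}(d,p)$ variables.

Fix an integer $s$ with $k-1\le s\le X$, and put $x=\lceil X/s\rceil\le2X/s\le4X/k$. The steps contain
$$\lfloor g/(4x)\rfloor\ge g/(8x)\ge\gamma ds/(64X)$$
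disjoint blocks of length $2x$. After the $t$-th step of a block, at least $1+\sum_{i\le t}(\xi_i-1)$ marked nodes are unprocessed, where indices are relative to the block. Hence no starter is added in the second half of a good block, and the $x$ nodes processed there are reachable from one starter. Therefore $s$ good blocks imply $H(Q^\gamma,X)\le s$.

By (1) and (8), the number of good blocks is binomial with mean at least $Ac_0s/64\ge16s$. So $\Pr[H(Q^\gamma,X)>s]\le e^{-2s}$. Since $H(Q^\gamma,X)\le X$,
$$\kappa(Q^\gamma,X)\le k-1+\sum_{s\ge1}e^{-2s}\le k-\tfrac12.\qquad\square$$

**Proof of Theorem 3.2.** All networks are padded to $n$ nodes with isolated nodes. A star on $\eta-k+1$ nodes with edge probabilities one shows that $W\ge k$.

Let $D_0=e^{2A}$. For an integer $X\ge k$ with $D_X:=n\sqrt k/X^{3/2}\ge D_0$, put
$$d=\lfloor n/4\rfloor,\qquad\gamma=\min\Big\{\frac14,\sqrt{\frac{k\ln D_X}{2AX}}\Big\}\ \ge\ \frac14\sqrt{\frac kX}.$$
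Here $n\ge D_0$, so $d\ge n/5$. Thus
$$\gamma d\ge XD_X/20\ge AX\sqrt{D_X}\ge AX\exp(A\gamma^2X/k),$$
and (1) holds. The core $Q(d,\gamma)$ has at most $9n/32$ nodes.

*(i) $D\ge D_0$.* Take $X=\eta$. Lemma 3.1 and (7) give $W\ge\gamma\eta/2\ge c\min\{\eta,\sqrt{k\eta\ln(eD)}\}$.

*(ii) $D<D_0$.* We prove $W\ge ck^{2/3}n^{1/3}$. This also covers $1\le D<D_0$, because $k^{2/3}n^{1/3}=\sqrt{k\eta}\,D^{1/3}$.

Take $X=\lfloor(n\sqrt k/D_0)^{2/3}\rfloor<\eta$. If $X<2k$, then $n=O(k)$, and $W\ge k$ suffices. Otherwise $X\ge4$ and $D_X\ge D_0$. Add $w=\lceil5\eta/4\rceil$ leaves to the core, with an edge of probability $3/X$ from every core node to every leaf. This uses at most $29n/32+1\le n$ nodes.

In hindsight, use the core edges alone to choose a smallest set that reaches $X$ core nodes. Given the core edges, this set misses each leaf independently with probability at most $e^{-3}<1/20$. The number $Z$ of missed leaves therefore has conditional mean and variance at most $w/20$.

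Since $w-\eta\ge w/5$, seeding at most $\max\{Z-w/5,0\}$ further leaves meets the threshold. Apply (5) to the centered variable $Z$, with $a\ge3w/20$. The expected number of further seeds is at most $1/12$. Hence $\kappa\le k-\frac12+\frac1{12}\le k$.

Every expected spread is at most $(2/\gamma)(1+3w/X)\le14\eta/(\gamma X)$. By (7),
$$\mathrm{OPT}\ge\gamma X/14\ge\sqrt{kX}/56\ge ck^{2/3}n^{1/3}.\qquad\square$$

**Proof of Lemma 3.3.** Obtain the realization of $G^\gamma$ from that of $G$ by keeping each live edge $e$ independently with probability $p_e^\gamma/p_e$. The policy does not see these extra coins. Given $\mathcal F_i$, the kept edges among inactive nodes form a realization of $G_i^\gamma$.

Let $H=H(G^\gamma,\eta)$, attained by a set $S$. No live edge leaves the active set, so a live path that ends at an inactive node contains only inactive nodes. Thus the inactive members of $S$ reach at least $\eta_i$ nodes within $G_i^\gamma$. This shows that $H(G_i^\gamma,\eta_i)\le H$.

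Put $Z_i=\mathbb E[1/\psi(H)\mid\mathcal F_i]$. On the event $\{i\le T\}\in\mathcal F_i$, inequality (2) gives
$$Z_i\le b(\eta_i)\Delta(G_i,\eta_i)\le b(\eta_i)\,\mathbb E[g_i\mid\mathcal F_i]/\alpha.$$
Divide by $Z_i$, take expectations, and sum over $i$:
$$\alpha\,\mathbb E[T]\le\mathbb E\Big[\sum_{i\le T}\frac{b(\eta_i)g_i}{Z_i}\Big]\le\mathbb E\Big[\max_i\frac1{Z_i}\Big]\sum_{r=1}^\eta b(r).$$
The last step holds because the intervals $(\eta_i-g_i,\eta_i]$ partition $(0,\eta]$ and $b$ is nonincreasing.

Let $M_i=\mathbb E[\sqrt{\psi(H)}\mid\mathcal F_i]$. Convexity of $y\mapsto y^{-2}$ gives $1/Z_i\le M_i^2$. Doob's inequality and the concavity of $\psi$ give $\mathbb E[\max_iM_i^2]\le4\mathbb E[\psi(H)]\le4\psi(\mathbb E[H])$. $\square$

**Proof of Lemma 3.4.** Since $hr\ge1$, we have $1-e^{-hx}\le h\min\{x,r\}$ for $x\ge0$. Hence
$$\mathbb E[e^{-hI(z)}]\ge1-\gamma\quad\text{for every node }z.\tag{9}$$

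Explore the cascade of $S$ by repeatedly querying a new edge from a reached node to an unreached node. Let $U$ be the conditional expectation of $e^{-hI(S)}$ given the answers so far, always computed in the undamped network. We claim that $1/U$ is a supermartingale under $\Pr^\gamma$.

Let the next edge $e$ have head $z$ and probability $p$. If $p=1$, then $U$ does not change. Otherwise, let $U_1$ and $U_0$ be its values after the answers "live" and "blocked". Then $U=pU_1+(1-p)U_0$ and $U_1\le U_0$.

Consider only the unqueried edges other than $e$. Let $J$ and $J_z$ be the numbers of nodes reachable along these edges from the reached set and from $z$, respectively. The final spread is $J$ if $e$ is blocked, and at most $J+J_z$ if $e$ is live. Both variables are increasing in the remaining edges, and $J_z$ is stochastically at most $I(z)$. By Harris's inequality and (9),
$$U_1\ge\mathbb E[e^{-hJ}]\,\mathbb E[e^{-hJ_z}]\ge(1-\gamma)U_0.$$

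Put $q=pU_1/U$. Its odds are $U_1/U_0$ times those of $p$, so $q\ge p^\gamma$. Since $1/U_1\ge1/U_0$,
$$\frac{p^\gamma}{U_1}+\frac{1-p^\gamma}{U_0}\le\frac q{U_1}+\frac{1-q}{U_0}=\frac1U.$$
This proves the claim.

The final value of $1/U$ is $e^{hI(S)}$, so $\mathbb E^\gamma[e^{hI(S)}]\le1/\mathbb E[e^{-hI(S)}]$. Finally, $I(S)\le\sum_{z\in S}I(z)$. Harris's inequality and (9) therefore give $\mathbb E[e^{-hI(S)}]\ge(1-\gamma)^{|S|}\ge2^{-|S|}$. $\square$

**Proof of Lemma 3.5.** The likelihood ratio of a transcript under $\Pr$ relative to $\Pr^\gamma$ is
$$L=(1-\gamma)^{-N}\prod_{e\text{ queried}}(1-\gamma p_e).$$
Now multiply all original odds by $1+\gamma$. The likelihood ratio of the resulting law relative to $\Pr$ is
$$L'=(1+\gamma)^N\prod_{e\text{ queried}}(1+\gamma p_e)^{-1}.$$
Thus $\mathbb E[L']=1$ and $L/L'\le(1-\gamma^2)^{-N}\le e^{2\gamma^2N}$. It follows that
$$\mathbb E^\gamma[L^2\mathbf 1_{N\le\nu}]=\mathbb E[L\mathbf 1_{N\le\nu}]\le e^{2\gamma^2\nu}.$$
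Apply the Cauchy–Schwarz inequality to $\Pr[\mathcal E,N\le\nu]=\mathbb E^\gamma[\mathbf 1_{\mathcal E}\cdot L\mathbf 1_{N\le\nu}]$. $\square$

**Proof of Theorem 3.6.** Write $\ell=\ell(k)$ and $H=H(G,r)$. Note that $\Delta\ge1$ and $\ell\ge k\ge1$.

*Inequality (3).* We may assume that $r\ge64\ell\Delta^2$. Put $\gamma=1/(4\Delta)$ and $h=1/(4\Delta^2)\ge1/r$. For $|S|\le k$, Lemma 3.4 gives $\Pr^\gamma[I(S)\ge r]\le2^ke^{-hr}$.

A forward search from $S$, stopped once it has reached $r$ nodes, decides this event with at most $r$ live answers. By Lemma 3.5,
$$\Pr[I(S)\ge r]\le\big(2^ke^{(2\gamma^2-h)r}\big)^{1/2}\le2^k\exp\Big(-\frac r{16\Delta^2}\Big).\tag{10}$$
A union bound over $S$ gives
$$\Pr[H\le k]\le\exp\Big(2\ell-\frac r{16\Delta^2}\Big)\le\exp\Big(-\frac r{32\Delta^2}\Big)\le\frac{32\Delta^2}r.$$

*Inequality (4).* Put $j=\lceil16\ell\rceil$, $h=2j/r$ and $\gamma=h\Delta\le34\ell\Delta/r$. If $\gamma>1/2$, then $n\ell^2(\Delta/r)^3\ge n/(68^3\ell)\ge68^{-3}$, and there is nothing to prove. So assume $\gamma\le1/2$, which also gives $h\le1/2$.

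Make each node a *root* independently with probability $h$. Let $\mathcal E$ be the event that some set of at most $k$ nodes reaches at least $j$ roots.

In a realization with $H\le k$, an optimal set reaches a binomial number of roots with mean at least $2j$. By Chernoff's bound,
$$\Pr[H\le k]\le2\Pr[\mathcal E].\tag{11}$$
In $G^\gamma$, a fixed set $S$ with $|S|\le k$ reaches at least $j$ roots with probability at most $2^{-j}\mathbb E^\gamma[(1+h)^{I(S)}]$. By Lemma 3.4, this is at most $2^{k-j}$. Therefore
$${\Pr}^\gamma[\mathcal E]\le e^\ell2^{k-j}\le e^{-9\ell}.\tag{12}$$

We now decide $\mathcal E$ with few live answers. Take the roots in a fixed order, and run a complete reverse search from each. A search examines an edge only if its head is in that search and its tail is not yet in it. Answers from earlier searches are reused. Let $c(u)$ count the completed searches that contain $u$. Stop when some $c(u)$ equals $j$, or when the roots are exhausted.

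In the first case, $\mathcal E$ holds. In the second case, we know which nodes reach each root. In both cases, the transcript determines $\mathcal E$.

Each live answer adds a node to a search, so $N\le\sum_uc(u)$. Also, $c(u)$ is at most $j$ and at most the number of roots reachable from $u$. By Jensen's inequality over the roots, and because $j/h\le r$,
$$\mathbb E[N]\le\sum_u\mathbb E[\min\{hI(u),j\}]\le nh\Delta=\gamma n.$$

Take $\nu=\ell/\gamma^2$. Markov's inequality, Lemma 3.5 and (12) give
$$\Pr[\mathcal E]\le\frac{\gamma n}\nu+\big(e^{2\ell}e^{-9\ell}\big)^{1/2}\le34^3\,n\ell^2(\Delta/r)^3+e^{-2\ell}.$$
Since $\Delta/r\ge1/n$, we have $e^{-2\ell}\le(k/n)^2\le n\ell^2(\Delta/r)^3$. Now (4) follows from (11). $\square$

**Proof of Theorem 3.7.** Consider a network $G'$ with at most $n$ nodes and a threshold $r$. Put $Y=\ell(H(G',r))$ and $\Delta=\Delta(G',r)$.

By (3), $\Pr[Y\le y]\le y/y_0$ for all $y>0$, where $y_0=r/(64\Delta^2)$. By (6), $\mathbb E[Y^{-1/2}]\le16\Delta/\sqrt r$. Apply Lemma 3.3 with $\gamma=0$, $\psi=\ell^{1/2}$ and $b(r)=16/\sqrt r$. Since $\sum_{r\le\eta}b(r)\le32\sqrt\eta$, the first bound follows.

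By (4), $\Pr[Y\le y]\le\min\{1,(y/y_0)^2\}\le y/y_0$, where now $y_0^2=r^3/(Cn\Delta^3)$. By (6), $\mathbb E[Y^{-2/3}]\le3(Cn)^{1/3}\Delta/r$. Lemma 3.3 with $\gamma=0$, $\psi=\ell^{2/3}$ and $b(r)=3(Cn)^{1/3}/r$ gives the second bound. $\square$

**Proof of Corollary 3.8.** The exact greedy policy is $1$-greedy, and $T\le\eta$ always holds. The upper bounds therefore follow from Theorem 3.7. The first lower bound follows from Theorem 3.2, since $\sqrt{k\eta}\le\eta$.

Under the additional hypothesis, $D=(n/k)/(\eta/k)^{3/2}\ge(n/k)^{3\delta/2}$. Hence $D\ge1$ and $\ln(eD)\ge\min\{1,3\delta/2\}\ln(en/k)$. Theorem 3.2 then gives the second lower bound. $\square$

**Proof of Theorem 4.1.** We verify (2) with $\psi(k)=k$ and $b(r)=\ln(2n)/(\gamma r)$. Write $\Delta=\Delta(G',r)$ and $h=\gamma/\Delta$. If $h<1/r$, then the right side of (2) exceeds one, and (2) holds.

Otherwise, let $M=\max_uI(u)$. Lemma 3.4 gives $\mathbb E^\gamma[e^{hM}]\le2n$, so $\mathbb E^\gamma[M]\le\Delta\ln(2n)/\gamma$. In every realization, $1/H\le M/r$. This proves (2), and Lemma 3.3 gives the upper bound.

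For the converse, take the padded core $Q(\lfloor n/4\rfloor,\gamma)$, with $k=2$ and $\eta=X=\lfloor2\delta\ln n/(A\gamma^2)\rfloor$. For large $n$, we have $X\ge2$ and
$$AX\exp(A\gamma^2X/2)\le2\delta\gamma^{-2}n^\delta\ln n\le\gamma^{-2}n^{3\delta}/5\le\gamma\lfloor n/4\rfloor.$$
Lemma 3.1 gives $\kappa(G^\gamma,\eta)\le2$. By (7), $\mathrm{OPT}\ge\gamma X/2\ge\delta\ln n/(2A\gamma)$. $\square$

**Proof of Corollary 4.2.** The function $f(t)=\ln\kappa(G(t),\eta)$ is nonincreasing and takes values in $[0,\ln\eta]$. Put $s=\delta/(2+2\ln\eta)$. Then
$$\int_{\mathbb R}\big(f(t-s)-f(t)\big)\,dt\le s\ln\eta\le\delta.$$
Hence $f(t-s)\le f(t)+1$ outside a set of measure at most $\delta$. Moreover, $G(t-s)=G(t)^\gamma$ for $\gamma=1-e^{-s}\in[s/2,1/2]$. Apply Theorem 4.1. $\square$

**Proof of Theorem 4.3.** *Upper bound.* It suffices to prove the final bound in (10) for LT networks with $r\ge64\Delta^2$. The derivations of (3) and of the first bound in Theorem 3.7 then apply unchanged.

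Give each edge set the weight $\prod_ep_e$. An out-forest is live with probability equal to its weight. At most one simple path from a given node to another is live. So $\mathbb E[I(z)]$ is the total weight of the simple paths from $z$, including the empty path. Let $\chi=\max_z\mathbb E[I(z)]\ge1$.

Fix a node $z$ and $m\ge1$. Consider pairs consisting of targets $v_1,\dots,v_m$ and an out-tree that is a union of paths from $z$ to these targets. Each such tree splits into $2m-1$ edge-disjoint, possibly empty paths. These paths are arranged as a rooted binary tree with $m$ labeled leaves and one root edge, and there are $(2m-3)!!$ such shapes. The shape and the paths determine the pair. Summing over the paths from the leaves toward the root bounds the total weight of all pairs by
$$a_m=(2m-3)!!\,\chi^{2m-1}\le m!\,(2\chi^2)^m.$$
Put $a_0=1$.

If $S$ reaches $v_1,\dots,v_m$, follow the live edges backward from each target to the first node of $S$. This yields disjoint trees of the above kind. Hence
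$$\mathbb E[I(S)^m]\le\sum_{\sigma:\{1,\dots,m\}\to S}\ \prod_{z\in S}a_{|\sigma^{-1}(z)|}.$$
In particular, $\mathbb E[I(z)^2]\le\chi^3$, and
$$\mathbb E\big[e^{I(S)/(4\chi^2)}\big]\le\Big(\sum_{m\ge0}\frac{a_m}{m!\,(4\chi^2)^m}\Big)^{|S|}\le2^{|S|}.\tag{13}$$

We claim that $\chi\le2\Delta$. Otherwise, multiply all edge numbers by a common factor in $(0,1)$, chosen by continuity so that the largest expected spread equals $2\Delta$. Let $z$ attain it. This scaling amounts to deleting live edges at random, so it cannot increase truncated spreads. By (5) and the second-moment bound, applied in the scaled network,
$$\Delta\ge\mathbb E[\min\{I(z),r\}]\ge2\Delta-\frac{(2\Delta)^3}{4r}>\Delta,$$
a contradiction. Markov's inequality and (13) now give $\Pr[I(S)\ge r]\le2^{|S|}e^{-r/(16\Delta^2)}$, as required.

*Lower bound.* A *group* of size $M$ is a complete directed graph with $p_e=1/M$. Equivalently, each node picks a uniformly random parent in the group, and picking itself means that it has no live incoming edge. In each weakly connected component of this random mapping, any node on the cycle reaches the whole component.

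We first show that two distinct nodes $v,v'$ share a component with probability at least $2/3$. Follow parents from $v$ until a node repeats. Then follow parents from $v'$ until an already visited node is reached. Suppose that $s$ nodes are visited in total. For fixed $s$, every pattern has the same number of labelings, and each labeling has probability $M^{-s}$. Let $a$ be the number of nodes on the first walk. There are three kinds of pattern.

- The walks are disjoint, in $\sum_{a=1}^{s-1}a(s-a)=(s-1)s(s+1)/6$ patterns.
- The node $v'$ is off the first walk, but its walk joins it, in $\sum_{a=1}^{s-1}a^2$ patterns.
- The node $v'$ is on the first walk, in $(s-1)s$ patterns.

The last two counts sum to $(s-1)s(2s+5)/6$, which is at least twice the first. This proves the claim.

Now repeatedly reveal the component of the first unrevealed node, until at least $M/2$ nodes are revealed. Let $R$ be the number of components revealed. The unrevealed nodes always form a uniform random mapping. So the first component has expected size at least $2M/3$, and each later one has conditional expected size at least $M/3$. Thus $2M/3+(\mathbb E[R]-1)M/3\le M$, which gives $\mathbb E[R]\le2$.

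Take $m=\lfloor k/2\rfloor$ disjoint groups whose sizes are even, are at most $4\eta/m$, and sum to $2\eta$. Pad with isolated nodes. Covering half of each group shows that $\kappa\le2m\le k$.

After any history, the inactive nodes of a group again form a group, of some size $M\le4\eta/m$. Each of its nodes has expected spread
$$\sum_{i=0}^{M-1}\prod_{l=1}^i\Big(1-\frac lM\Big)\le\sum_{i\ge0}e^{-i^2/(2M)}\le3\sqrt M\le6\sqrt{\eta/m}.$$
By (7), $\mathrm{OPT}\ge\sqrt{m\eta}/6\ge c\sqrt{k\eta}$. $\square$
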